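# On stochastic MPC with varying constraint horizon: a margin and a discount replace viability and controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Model Predictive Control (MPC) without terminal ingredients usually rest on viability, controllability or dissipativity assumptions. We remove them for nonlinear systems with continuous dynamics and cost, a compact set of input and conditional chance constraints, and bounded i.i.d. disturbances. The predictions allow for an extra state perturbation of arbitrarily small size $\eta$. For any control parameterization, the MPC is then recursively feasible for all but an explicitly bounded number of constraint horizons. If the cost is also mildly discounted and the constraint horizon is chosen online, every maximal horizon above an explicit threshold works. From any state feasible at that horizon, the closed loop stays feasible, and its average expected cost exceeds the normalized open-loop value by at most a prescribed tolerance. With unrestricted feedback, the same holds relative to the optimal worst-case cost under perturbations of size $2\eta$. The threshold is exponential in a covering number, which these schemes cannot avoid. For strictly feasible linear quadratic tube MPC, $O(\log(1/\eta))$ constrained steps give recursive feasibility and a cost bound uniform in the horizons. Without the margin, a scalar example loses feasibility almost surely at every horizon.

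## I. Introduction

An MPC scheme should remain feasible, and its closed-loop cost should be comparable to the cost it predicts. Terminal ingredients secure both properties [2], but they require an invariant set and a local controller. Without them, both properties are usually derived from structural assumptions that are hard to verify [3]. Do Nascimento, Bertolace, Papachristodoulou and Margellos [1], following [4], study stochastic MPC whose chance constraints cover only an initial *constraint horizon*. They assume recursive feasibility, through a viability condition, and cost controllability. In the linear quadratic case, their bound on the average cost grows at least linearly with the prediction horizon.

In the deterministic setting, recursive feasibility on sublevel sets follows from local controllability or descent conditions [5], [6]. Exact characterizations are known [7], [8], but they need not hold at any horizon. For periodic optimal operation, plain MPC can fail at arbitrarily long horizons [9], and a discount restores near-optimality under strict dissipativity and controllability [10]. Stochastic near-optimality is known under uniform ergodicity [11] and for linear quadratic problems without inequality constraints [12].

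Here we show that continuity and compactness suffice once the predictions contain a small robustness margin and a discount. The value function is monotone in the constraint horizon. A margin makes the next state's whole neighborhood feasible for the shortened horizon, and a neighborhood can cease to be feasible only once as the horizon grows. This leaves finitely many bad horizons (Theorem III.1), and varying the horizon online avoids them (Theorem III.2). Neither result uses Bellman's principle, so both cover parameterized controllers. Theorem III.3 compares the feedback version with all controllers that tolerate a slightly larger perturbation.

Several ingredients have precedents. For linear systems, a contraction factor [13] or an inflated disturbance [14] makes invariant set iterations terminate. Finite abstractions can be placed between two disturbance levels [15]. Discounting approximates average cost in finite decision problems and finite perfect-information games [16], [17]; see [18] for finite-state robust models. Our schemes compute no invariant set or abstraction. To our knowledge, the resulting guarantees for MPC are new.

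## II. Problem formulation

Let $\mathbb B_s$ be the open Euclidean ball of radius $s>0$, and let $\mathbb B_0=\{0\}$. Consider

$$x_{k+1}=f(x_k,u_k,W_k)+d_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U\subset\mathbb R^m. \tag{1}$$

An *$s$-perturbation* is a sequence of measurable functions $d_k(W_0,\dots,W_k)\in\mathbb B_s$. The plant in [1] has $s=0$. The constraints are $(x_k,u_k)\in Z$.

**Assumption II.1.** The $W_k$ are i.i.d. with compact support $\mathcal W$. The sets $\mathcal U$ and $Z\subset\mathbb R^n\times\mathcal U$ are nonempty and compact. The map $f$ and the stage cost $\ell$ are continuous, and $0\le\ell\le1$.

Conditional chance constraints, with $\mathcal X$ closed and a compact outer bound $\bar{\mathcal X}$ on the state, correspond to

$$Z=\{(x,u)\in\bar{\mathcal X}\times\mathcal U:\ \mathbb P\{f(x,u,W)\in\mathcal X\}\ge1-\varepsilon\}.$$

A nonnegative continuous cost is normalized by scaling it on the bounded set that feasible predictions visit and clipping it elsewhere.

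Let $\mathcal K$ be any nonempty family of control laws $\mathbb R^n\to\mathcal U$. Examples are constant inputs, a parameterization $\kappa(\cdot,v)$ as in [1], and all maps (*unrestricted feedback*). Fix a margin $\eta>0$, a discount $\beta\in(0,1)$ and a tail length $T\ge0$.

For a constraint horizon $M\ge0$, the prediction horizon is $N=M+T$. A *plan* is a sequence $\pi=(\kappa_0,\dots,\kappa_{N-1})\in\mathcal K^N$. Starting from $\phi_N=0$, define

$$\phi_j(x)=(1-\beta)\ell(x,\kappa_j(x))+\beta\,\mathbb E\Big[\sup_{d\in\mathbb B_\eta}\phi_{j+1}\big(f(x,\kappa_j(x),W)+d\big)\Big], \tag{2}$$

except that $\phi_j(x)=\infty$ if $j<M$ and $(x,\kappa_j(x))\notin Z$. Set

$$J_M(x,\pi)=\phi_0(x),\qquad V_M(x)=\inf_\pi J_M(x,\pi),\qquad \mathcal X_M=\{x:V_M(x)<\infty\}.$$

The supremum of any function over an open ball is lower semicontinuous in the center, so the expectation in (2) is well defined. By induction, all finite values lie in $[0,1]$. Nonempty relatively open subsets of $\mathcal W$ have positive probability. Hence $J_M(x,\pi)<\infty$ exactly when the first $M$ predicted pairs lie in $Z$ for all disturbances in $\mathcal W$ and perturbations in $\mathbb B_\eta$. Such a plan is called *feasible*.

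We study two schemes. Both solve their problem to a tolerance $\tau\ge0$ and apply $u_k=\kappa_0(x_k)$. Solutions are assumed to be selected measurably.

- **Fixed constraint horizon.** Minimize $J_M(x_k,\pi)$ over $\pi$.
- **Varying constraint horizon.** Given $\bar M$ and a price $\lambda>0$ for each omitted constrained step, solve

$$\min_{1\le M\le\bar M,\ \pi}\ J_M(x_k,\pi)+\lambda(\bar M-M). \tag{3}$$

Performance is measured without discount:

$$\bar J(x_0)=\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb E\,\ell(x_k,u_k).$$

For comparison, a *controller* is any sequence of Borel maps from the current state and all past states and disturbances to $\mathcal U$. It is *$s$-admissible* from $x_0$ if it keeps $(x_k,u_k)\in Z$ for all sequences in $\mathcal W$ and $\mathbb B_s$. Define

$$J^\star_s(x_0)=\inf_{s\text{-admissible controllers}}\ \sup_{s\text{-perturbations}}\ \liminf_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb E\,\ell(x_k,u_k),$$

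with $\inf\emptyset=\infty$. This value may depend on $x_0$, since no ergodicity is assumed.

## III. Main result

### A. Two covering constants

Fix $r\in(0,\eta]$. Partition the bounded set $f(Z\times\mathcal W)+\mathbb B_\eta$ into $P$ nonempty Borel *cells* of diameter less than $r/3$. If this set lies in a cube of side $D$, one can take $P\le(1+3\sqrt nD/r)^n$.

By uniform continuity, there are distinct points $w_1,\dots,w_I\in\mathcal W$ whose nearest-point partition $\mathcal W_1,\dots,\mathcal W_I$ of $\mathcal W$ satisfies

$$|f(x,u,w)-f(x,u,w_i)|<r/3\qquad\text{for }(x,u)\in Z,\ w\in\mathcal W_i.$$

Each $\mathcal W_i$ contains a relative neighborhood of $w_i$, so $p_i=\mathbb P\{W\in\mathcal W_i\}>0$. Put

$$p=\min_ip_i,\qquad \Gamma=\sum_{j=0}^{P-1}p^{-j},\qquad \mathcal E(\sigma)=\Gamma(1-\beta+\sigma)+\frac{\sigma}{1-\beta}.$$

The partitions are used only in the analysis. The constants $P$ and $\Gamma$ do not depend on $\mathcal K$, $\ell$, $\beta$ or the horizons.

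### B. Closed-loop feasibility and cost

**Theorem III.1 (Fixed constraint horizon).** *Let Assumption II.1 hold. There are at most $P$ exceptional horizons, independent of $\ell$, $\beta$ and $T$, and numbers $\Delta_M\ge0$ with $\sum_M\Delta_M\le P$, such that every nonexceptional $M\ge1$ has the following properties.*

*(i) If $u$ is the first input of any feasible plan at $x\in\mathcal X_M$, then $f(x,u,\mathcal W)+\mathbb B_{\eta-r}\subset\mathcal X_M$.*

*(ii) For every $x_0\in\mathcal X_M$ and every $(\eta-r)$-perturbation, the fixed scheme satisfies*

$$\bar J(x_0)\le V_M(x_0)+\mathcal E(\Delta_M+\tau).$$

Part (i) does not involve the objective. It therefore also gives recursive feasibility for the undiscounted expected cost of [1], once the margin is included in the constraints.

The exceptional horizons are few, but they can be arbitrarily large (Proposition IV.2). Varying the horizon removes this defect.

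**Theorem III.2 (Varying constraint horizon).** *Let Assumption II.1 hold, put $L=\lfloor(1+\tau)/\lambda\rfloor+1$, and let $\bar M>(P+1)L$. For every $x_0\in\mathcal X_{\bar M}$ and every $(\eta-r)$-perturbation, problem (3) remains feasible, the selected horizon always exceeds $\bar M-(P+1)L$, and*

$$\bar J(x_0)\le V_{\bar M}(x_0)+\mathcal E(\lambda+\tau).$$

For $\lambda>1+\tau$, scheme (3) selects the longest feasible horizon, and $\bar M\ge P+2$ suffices for feasibility.

The difficulty in the cost bounds is that the expected open-loop value may rise by about $1-\beta$ per step. Over infinite time, the state could drift into an expensive region that it cannot leave. The next lemma shows that these increases do not accumulate. Write $\mathcal F_k=\sigma(W_0,\dots,W_{k-1})$.

**Lemma III.1.** *Let $\mathcal C$ be a set of at most $P$ cells, $a:\mathcal C\to\mathbb R$ and $\delta\ge0$. For $k\ge1$, let $c_k\in\mathcal C$ and the nonempty sets $\mathcal C_{k,1},\dots,\mathcal C_{k,I}\subset\mathcal C$ be $\mathcal F_k$-measurable. Suppose that $c_{k+1}\in\mathcal C_{k,i}$ whenever $W_k\in\mathcal W_i$, and that*

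$$\sum_ip_i\max_{\mathcal C_{k,i}}a\le a(c_k)+\delta .$$

*Then $\mathbb E\,a(c_k)\le\mathbb E\,a(c_1)+(\Gamma-1)\delta$ for all $k\ge1$.*

All proofs are in Section VI.

### C. Explicit suboptimality

**Theorem III.3.** *Let Assumption II.1 hold, with unrestricted feedback. If $J^\star_{\eta+r}(x_0)<\infty$, then for every $M$ we have $x_0\in\mathcal X_M$ and*

$$V_M(x_0)\le J^\star_{\eta+r}(x_0)+\Gamma(1-\beta).$$

**Corollary III.1.** *Let Assumption II.1 hold. Given $\nu\in(0,1]$, choose*

$$1-\beta=\frac{\nu}{4\Gamma},\qquad \tau\le\lambda=\frac{\nu^2}{32\Gamma},\qquad \bar M>\frac{68P\Gamma}{\nu^2}.$$

*From every $x_0\in\mathcal X_{\bar M}$ and under every $(\eta-r)$-perturbation, scheme (3) satisfies the constraints forever and $\bar J(x_0)\le V_{\bar M}(x_0)+\nu$. With unrestricted feedback, this covers every $x_0$ with $J^\star_{\eta+r}(x_0)<\infty$, and*

$$\bar J(x_0)\le J^\star_{\eta+r}(x_0)+\nu. \tag{4}$$

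*The fixed scheme has the same guarantees, with $M$ in place of $\bar M$, for all but at most $33P\Gamma/\nu^2$ values of $M$.*

**Remark III.1.** For the unperturbed plant, take $r=\eta$. For deterministic systems, $p=1$ and $\Gamma=P$. In general the threshold is very large, and (2) can be expensive to optimize. Moreover, (4) compares with robust controllers. We do not claim that $J^\star_s\to J^\star_0$ as $s\to0$ for every nonlinear system.

### D. Linear systems

Let $f=Ax+Bu+Gw$, let $A_K=A+BK$ be Schur, and let $Z$ and $\mathcal U$ be convex. Put $\bar K=[I;K]$ and $\gamma=\sum_{j\ge0}\|\bar KA_K^j\|\ge1$. Under strict feasibility, (4) then approaches the unperturbed optimum.

**Proposition III.1.** *Let Assumption II.1 hold with $\ell$ convex on $Z$. Suppose that some controller keeps the closed ball of radius $\delta_0>0$ around $(x_k,u_k)$ inside $Z$ along all unperturbed trajectories from $x_0$. Then*

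$$J^\star_s(x_0)\le J^\star_0(x_0)+\gamma s/\delta_0\qquad\text{for }0<s\le\delta_0/\gamma.$$

For the deterministic reformulation in [1], short horizons suffice and no discount is needed. Let $\ell=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, without normalization. Let $W$ have zero mean and covariance $\Sigma$. We add the margin to the usual tightening [19]:

$$E_0=\{0\},\qquad E_{j+1}=A_KE_j\oplus G\mathcal W\oplus\mathbb B_\eta,\qquad Z_j=Z\ominus\bar KE_j.$$

The controller applies the first input $v_0$ of

$$\begin{aligned}\hat V_{M,N}(x)=\min\ &\sum_{j=0}^{N-1}\ell(z_j,v_j)\\ \text{s.t. }&z_0=x,\quad z_{j+1}=Az_j+Bv_j,\\ &(z_j,v_j)\in Z_j\ \ (j<M),\qquad v_j\in\mathcal U\ominus KE_j\ \ (j<N).\end{aligned}\tag{5}$$

Let $\Pi$ solve $\Pi=A_K^\top\Pi A_K+Q+K^\top RK$.

**Proposition III.2.** *Suppose that, for some margin $\eta_0\in(0,1]$, every $Z_j$ contains the closed ball of radius $\delta_0>0$ around the origin. There are $C>0$ and $\rho\in(0,1)$ such that each $\eta\in(0,\eta_0]$ admits an $M_\eta\le C\log(2/\eta)$ with the following property. For all $N\ge M\ge M_\eta$ and every feasible $x_0$, the unperturbed closed loop of (5) stays feasible, and*

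$$\bar J(x_0)\le\operatorname{tr}(\Pi G\Sigma G^\top)+C\rho^{N-M_\eta}.$$

*From time $1$ on, each input equals that of the fully constrained problem ($M=N$) at the same state.*

The trace is the classical bound obtained with terminal ingredients [2]. The bound in [1] is asymptotically at least $N$ times larger.

## IV. Examples

The margin cannot be omitted, even for a strictly feasible scalar problem. Consider

$$x_{k+1}=2x_k+u_k+W_k,\qquad |u_k|\le1,\qquad \mathbb P\{|x_{k+1}|\le1\mid x_k\}\ge0.9, \tag{6}$$

with $W_k$ uniform on $[-0.45,0.45]$ and $\ell=x^2+u^2$. The feedback $u=-2x$ is $0.05$-admissible from the origin.

**Proposition IV.1.** *Apply exact MPC with unrestricted feedback and no margin to (6), with stage weights $\beta^j$ for any $\beta\in(0,1]$. Let the horizons $N\ge M\ge1$ be fixed, or chosen online from any finite set. From every initial state, the optimization becomes infeasible in finite time with probability one.*

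Thus no choice of horizons makes the viability assumption of [1] true for the feedback version of this problem. The next examples explain the form of our bounds.

**Proposition IV.2.** *Let $n=1$ and $\eta=r=1$, with unrestricted feedback.*

*(i) For every $M\ge3$, there is a deterministic system with $P\le13$ for which the fixed scheme with horizon $M$ loses feasibility.*

*(ii) For every $q\ge1$, there is a deterministic system with $P\le7q$ and a state in $\mathcal X_q$ from which every controller violates the constraints.*

*(iii) For every $q\ge2$, there is a system with $P\le7(q+2)$, $p=1/2$ and $J^\star_2(x_0)=1/2$ for which both schemes, solved exactly, give $\bar J(x_0)=1$ whenever the initial prediction horizon satisfies $2\le N\le2^{q-1}$.*

So no threshold depending only on $P$ and $p$ exists for a fixed horizon. With a varying horizon, feasibility can require $\bar M$ of order $P$, and near-optimality can require a prediction horizon exponential in $P$.

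## V. Conclusion

Under continuity and compactness, an arbitrarily small margin makes stochastic MPC recursively feasible for all but finitely many constraint horizons. With a discount and a varying constraint horizon, the open-loop value bounds the average closed-loop cost up to an explicit error, for any parameterization. With unrestricted feedback, that cost is near-optimal relative to robust controllers. It remains to identify nonlinear classes for which the thresholds are as small as in the linear case.

## VI. Appendix

### A. Proof of Lemma III.1

We use a least superharmonic majorant, as in optimal stopping. Call $(c;c^1,\dots,c^I)\in\mathcal C^{I+1}$ a *pattern* if $\sum_ip_ia(c^i)\le a(c)+\delta$. Consider the functions $g\ge a$ with $\sum_ip_ig(c^i)\le g(c)$ for every pattern. The constant $\max a$ is one of them, and so is their pointwise infimum $h$. Call a pattern *tight* if $\sum_ip_ih(c^i)=h(c)$.

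Let $e=h-a$ have distinct values $e_0>\dots>e_t\ge0$, where $t\le P-1$. Suppose $e_j>0$, and put $S=\{c:e(c)\ge e_j\}$.

We claim that some tight pattern has $c\in S$ and at least one $c^i\notin S$. Otherwise, subtract a small positive constant from $h$ on $S$. Patterns with $c\notin S$ and nontight patterns remain satisfied. In tight patterns with $c\in S$, both sides decrease equally. The new function still dominates $a$, which contradicts the minimality of $h$.

In particular $j<t$, so $e_t=0$. For the pattern just found,

$$e_j\le e(c)=\sum_ip_ih(c^i)-a(c)\le\sum_ip_ie(c^i)+\delta\le(1-p)e_0+pe_{j+1}+\delta .$$

Thus $p(e_0-e_{j+1})\le(e_0-e_j)+\delta$ for $j<t$. Iterating gives $e_0\le\delta\sum_{j=1}^tp^{-j}\le(\Gamma-1)\delta$.

Finally, $c_k$ together with maximizers of $h$ over the sets $\mathcal C_{k,i}$ forms a pattern. Since $W_k$ is independent of $\mathcal F_k$, the process $h(c_k)$ is a supermartingale. Hence

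$$\mathbb E\,a(c_k)\le\mathbb E\,h(c_k)\le\mathbb E\,h(c_1)\le\mathbb E\,a(c_1)+(\Gamma-1)\delta.\qquad\blacksquare$$

### B. Proof of Theorems III.1 and III.2

**Monotonicity.** Deleting the last law and the last constraint of a plan cannot increase (2), because $\ell\ge0$. Hence $V_{M-1}\le V_M$. For each cell $c$, the sequence

$$a_M(c)=\sup_{y\in c}V_M(y)\in[0,1]\cup\{\infty\}$$

is therefore nondecreasing. Call $M$ *exceptional* if $a_{M-1}(c)<\infty=a_M(c)$ for some cell. This depends only on the feasible sets. Each cell causes at most one exception, so there are at most $P$.

Define $\Delta_M$ as the maximum of $a_M(c)-a_{M-1}(c)$ over cells with $a_M(c)<\infty$, and as zero if there are none. The finite increments of each cell sum to at most one, so $\sum_M\Delta_M\le P$.

**Shifting a plan.** For $(x,u)\in Z$ and $s\in[0,\eta]$, let $\mathcal C_i^s(x,u)$ be the set of cells at distance at most $s+r/3$ from $f(x,u,w_i)$. This set depends measurably on $(x,u)$. For $w\in\mathcal W_i$, the triangle inequality gives

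$$f(x,u,w)+\mathbb B_s\ \subset\bigcup_{c\in\mathcal C_i^s(x,u)}c\ \subset\ f(x,u,w)+\mathbb B_{s+r}. \tag{7}$$

Let $\pi$ be feasible at $x$ for a horizon $M\ge1$, with first input $u$. In (2) we have $\phi_1\ge V_{M-1}$. The right inclusion in (7), with $s=\eta-r$, yields

$$(1-\beta)\ell(x,u)+\beta\sum_ip_i\max_{\mathcal C_i^{\eta-r}(x,u)}a_{M-1}\le J_M(x,\pi). \tag{8}$$

Call the cells in (8) *successor cells*. They all have $a_{M-1}(c)<\infty$. By the left inclusion in (7), they contain every possible next state.

**Feasibility with a fixed horizon.** If $M$ is not exceptional, every successor cell has $a_M(c)<\infty$. This proves Theorem III.1(i).

**Feasibility with a varying horizon.** Split the largest $(P+1)L$ horizons in $\{2,\dots,\bar M\}$ into $P+1$ consecutive blocks of length $L$. Some block $\{M^*-L+1,\dots,M^*\}$ contains no exception. We show that $\mathcal X_{M^*}\supset\mathcal X_{\bar M}$ is invariant.

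At $x\in\mathcal X_{M^*}$, problem (3) is feasible, and the selected horizon $M$ satisfies

$$\lambda(\bar M-M)\le1+\lambda(\bar M-M^*)+\tau.$$

Hence $M\ge M^*-L+1>\bar M-(P+1)L\ge1$. By (8) and monotonicity, every successor cell has $a_{M^*-L}(c)<\infty$. The block has no exception, so $a_{M^*}(c)<\infty$, and the next state lies in $\mathcal X_{M^*}$.

**Cost.** Let $(M_k,\pi_k)$ be the choice at time $k$. For the fixed scheme, set

$$\Phi=V_M,\qquad\xi_k=\Delta_M,\qquad\sigma=\Delta_M+\tau.$$

For the varying scheme, set

$$\Phi=\min_{1\le M\le\bar M}\{V_M+\lambda(\bar M-M)\},\qquad\xi_k=\lambda(\bar M-M_k+1),\qquad\sigma=\lambda+\tau.$$

Let $a(c)=\sup_c\Phi$. In both cases $\xi_k\ge0$, and

$$a\le a_{M_k-1}+\xi_k\ \text{ on successor cells},\qquad J_{M_k}(x_k,\pi_k)+\xi_k\le\Phi(x_k)+\sigma. \tag{9}$$

For the varying scheme, the first inequality uses $M_k\ge2$.

Write $\ell_k=\ell(x_k,u_k)$, $\mathcal C_{k,i}=\mathcal C_i^{\eta-r}(x_k,u_k)$, $\Psi_k=\sum_ip_i\max_{\mathcal C_{k,i}}a$ and $\delta=1-\beta+\sigma$. The sum in (8) is at most one, so (8) and (9) give

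$$(1-\beta)\ell_k+\beta\Psi_k\le\Phi(x_k)+\sigma,\qquad\Psi_k\le\Phi(x_k)+\delta. \tag{10}$$

For $k\ge1$, let $c_k$ be the cell containing $x_k$, and put $b_k=\mathbb E\,a(c_k)$. Then $\Phi(x_k)\le a(c_k)$ for $k\ge1$, and $b_{k+1}\le\mathbb E\Psi_k$ for $k\ge0$. In particular $b_1\le\Phi(x_0)+\delta$. Lemma III.1, applied to the cells where $a$ is finite, gives

$$0\le b_k\le\Phi(x_0)+\Gamma\delta\qquad(k\ge1).$$

The first inequality in (10) implies

$$\mathbb E\,\ell_k\le b_k+\frac{\beta}{1-\beta}(b_k-b_{k+1})+\frac{\sigma}{1-\beta}\qquad(k\ge1).$$

The middle term telescopes, so $\bar J(x_0)\le\Phi(x_0)+\mathcal E(\sigma)$. For the varying scheme, $\Phi(x_0)\le V_{\bar M}(x_0)$. ∎

### C. Proof of Theorem III.3 and Corollary III.1

With unrestricted feedback, backward induction gives plans that are arbitrarily close to optimal from all states simultaneously. Together with monotonicity, this shows that for every $(x,u)\in Z$,

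$$V_M(x)\le V_{M+1}(x)\le(1-\beta)\ell(x,u)+\beta\,\mathbb E\sup_{d\in\mathbb B_\eta}V_M(f(x,u,W)+d). \tag{11}$$

Fix an $(\eta+r)$-admissible controller, and let $S$ be the set of states it can reach from $x_0$, including $x_0$. Each pair $(x,u)$ it can generate lies in $Z$ and satisfies $f(x,u,\mathcal W)+\mathbb B_{\eta+r}\subset S$. Since $V_0\le1$, induction with (11) gives $V_M\le1$ on $S$ for all $M$. In particular $x_0\in\mathcal X_M$. By (7), every cell of $\mathcal C_i^\eta(x,u)$ lies in $S$.

Fix $M$ and $\sigma>0$. In each cell with $a_M(c)<\infty$, choose a point $y_c$ with $V_M(y_c)\ge a_M(c)-\sigma$.

We construct a perturbation as follows. At time $k$, let $c_{k,i}$ be the first maximizer of $a_M$ over $\mathcal C_i^\eta(x_k,u_k)$, in a fixed ordering of the cells. If $W_k\in\mathcal W_i$, set $c_{k+1}=c_{k,i}$ and choose $d_k$ so that $x_{k+1}=y_{c_{k+1}}$. By (7), this is an $(\eta+r)$-perturbation.

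Put $\Psi_k=\sum_ip_ia_M(c_{k,i})$. Then (7) and (11) give

$$V_M(x_k)\le(1-\beta)\ell_k+\beta\Psi_k\le\Psi_k+1-\beta,$$

while $V_M(x_k)\ge a_M(c_k)-\sigma$ for $k\ge1$. Let $b_k=\mathbb E\,a_M(c_k)$ and $\delta=1-\beta+\sigma$, so that $b_1=\Psi_0\ge V_M(x_0)-\delta$. Lemma III.1, applied to $-a_M$ and the singletons $\{c_{k,i}\}$, gives $b_k\ge V_M(x_0)-\Gamma\delta$. Also,

$$\mathbb E\,\ell_k\ge b_k+\frac{\beta}{1-\beta}(b_k-b_{k+1})-\frac{\sigma}{1-\beta}\qquad(k\ge1).$$

The lower limit of the average cost is therefore at least $V_M(x_0)-\mathcal E(\sigma)$. Taking the supremum over perturbations, letting $\sigma\to0$ and then taking the infimum over controllers proves the theorem.

With the parameters of the corollary, $L\le34\Gamma/\nu^2$, so $(P+1)L<\bar M$. Moreover,

$$\mathcal E(2\lambda)+\Gamma(1-\beta)=\tfrac34\nu+\tfrac1{16}\nu^2<\nu.$$

For the fixed scheme, at most $P+P/\lambda\le33P\Gamma/\nu^2$ horizons are exceptional or have $\Delta_M>\lambda$. ∎

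### D. Proof of Proposition III.1

Simulate any $0$-admissible controller and the strictly feasible controller on the unperturbed system, using the observed disturbances. Denote their state-input pairs by $\zeta_k^1$ and $\zeta_k^2$.

Put $\theta=\gamma s/\delta_0$, $e_0=0$ and $e_{k+1}=A_Ke_k+d_k$. Past perturbations can be recovered from the observations, so a controller can generate the trajectory

$$(x_k,u_k)=(1-\theta)\zeta_k^1+\theta\big(\zeta_k^2+\bar Ke_k/\theta\big)$$

of (1). Since $|\bar Ke_k|\le\gamma s=\theta\delta_0$, this is a convex combination of points of $Z$. Its stage cost is at most $\ell(\zeta_k^1)+\theta$, whatever the perturbation. ∎

### E. Proof of Proposition III.2

Let $D=\max_{\zeta\in Z}|\zeta|$. Convexity and $\mathbb EW=0$ give $Z_j\subset Z$.

**Shift.** Let $M\ge2$, let $(\zeta_j^\star)$ solve (5) at $x$ with first input $u$, and let $y=Ax+Bu+Gw$. We have $E_{j+1}=E_j\oplus A_K^j(G\mathcal W\oplus\mathbb B_\eta)$. Hence, for every $d\in\mathbb B_\eta$, the sequence $\zeta^\star_{j+1}+\bar KA_K^j(Gw+d)$ is feasible at $y+d$ for the horizons $(M-1,N-1)$. Taking $d=0$ gives $|y|\le D$ and

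$$\mathbb E\,\hat V_{M-1,N-1}(y)\le\hat V_{M,N}(x)-\ell(x,u)+\operatorname{tr}(\Pi G\Sigma G^\top). \tag{12}$$

**Feasibility for all horizons.** Put

$$\theta_0=\frac{\eta}{2D+2},\qquad q=\frac{\delta_0}{\gamma D},\qquad\theta_j=\min\{1,\theta_0(1+q)^j\}.$$

Let $t$ be the first index with $\theta_t=1$, and suppose $M\ge t+2$. The point $y/(1-\theta_0)$ lies in $y+\mathbb B_\eta$. It therefore starts a nominal trajectory with $\zeta_j=(z_j,v_j)\in Z_j$ for $j\le t$. Omitting terms with zero coefficient, define

$$e_0=0,\qquad e_{j+1}=A_Ke_j+(\theta_{j+1}-\theta_j)z_{j+1},\qquad\zeta_j'=(1-\theta_j)\zeta_j+\bar Ke_j.$$

Substitution shows that $(\zeta'_j)_{j\ge0}$ is a nominal trajectory from $y$. Since $|\bar Ke_j|\le\gamma Dq\theta_j=\delta_0\theta_j$, convexity gives $\zeta_j'\in Z_j$ for all $j$. From step $t$ on, this trajectory follows $v=Kz$. Thus $y$ is feasible for all horizons, with optimal cost at most

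$$C_\eta=t\max_Z\ell+\|\Pi\|\delta_0^2=O(\log(2/\eta)).$$

**Cost.** We use the sublevel argument of [5]. Choose $c_0>0$ so that $\ell(\zeta)\le c_0$ implies $|\zeta|\le\delta_0/\gamma$. Put $\gamma_1=\max\{2,\|\Pi\|/\lambda_{\min}(Q)\}$ and $\rho=1-1/\gamma_1$.

Consider an optimal trajectory $(\zeta_j)$ from $y$ for any pair of horizons, and let $S_j$ be its cost from step $j$ on. If $\ell(\zeta_j)\le c_0$, switching to $v=Kz$ at step $j$ is feasible forever and costs at most $\gamma_1\ell(\zeta_j)$. Therefore $S_{j+1}\le S_j-\min\{c_0,S_j/\gamma_1\}$. Since $S_0\le C_\eta$,

$$S_j\le c_0\rho^{j-j_\eta}\qquad\text{for }j\ge j_\eta:=\lceil C_\eta/c_0\rceil+\lceil\gamma_1\ln\gamma_1\rceil.$$

In particular, $\zeta_j\in Z_j$ holds automatically for $j\ge j_\eta$.

Take $M_\eta=\max\{t,j_\eta\}+2$. For $M\ge M_\eta$, the unique solution of (5) at $y$ then also solves the fully constrained problem. Switching the solution for $(M-1,N-1)$ to $v=Kz$ at step $N-2$ gives

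$$\hat V_{M,N}(y)\le\hat V_{M-1,N-1}(y)+\gamma_1c_0\rho^{N-M_\eta}.$$

Combining this with (12) and telescoping proves the bound. ∎

### F. Proof of Proposition IV.1

With $y=2x+u$, the chance constraint reads $|y|\le0.64$. Every stage of the dynamic program has the form

$$V(x)=x^2+\min_{|y-2x|\le1}\{(y-2x)^2+H(y)\}.$$

Here $H(y)=\beta\,\mathbb EV_{\rm next}(y+W)$, set to $+\infty$ for $|y|>0.64$ at constrained stages. At the last stage, $V_{\rm next}=0$. All these functions are even, convex and lower semicontinuous.

We show by backward induction that $H$ is finite near $[-0.1,0.1]$ and that $H'(0.1)\le1$. This is clear at the last stage.

Suppose it holds for $H$. The unconstrained minimizer $y(x)$ of $(y-2x)^2+H(y)$ is nondecreasing in $x$, and lies in $[0,2x]$ for $x\ge0$. At $x=0.35$, the derivative of this objective at $y=0.1$ is at most $-0.2$. Hence $y^\circ=y(0.35)\in(0.1,0.7]$.

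The choice $y^\circ$ is optimal at $x=0.35$ and feasible near $x=0.55$. So $V$ is finite near $[-0.55,0.55]$, and

$$V(0.55)-V(0.35)\le0.18+(1.1-y^\circ)^2-(0.7-y^\circ)^2\le0.82.$$

The preceding stage therefore has $H$ finite near $[-0.1,0.1]$, with $H'(0.1)=\beta[V(0.55)-V(0.35)]/0.9<1$. This completes the induction.

Let $e>0$ be the smallest first-stage value of $y^\circ-0.1$ over the horizons in use. At a feasible state $x\ge0.35$, the MPC chooses $y=\max\{y(x),2x-1\}\ge0.1+e$. Each following disturbance with $W_k\ge0.45-e/4$ forces

$$y_{k+1}-0.1-e/2\ \ge\ 2\,(y_k-0.1-e/2).$$

After a bounded number of such disturbances, $y\le0.64$ is impossible. The case $x\le-0.35$ is symmetric.

From every feasible state, the next state has modulus at least $0.35$ with probability at least $2/9$. Feasibility is thus lost within a fixed number of steps with probability bounded away from zero, and hence eventually with probability one. ∎

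### G. Proof of Proposition IV.2

(i) Let $\mathcal U=\{0\}$, $Z=([-2,1]\cup\{3\})\times\{0\}$ and $\theta=1/(M-2)$. Take a continuous $f$ with $f(3)=-1$ and $f(x)=\max\{x,0\}-1+\theta$ on $[-2,1]$. Perturbed successors lie in $(-2,2)$, so $13$ cells suffice.

From any $x\in[-2,0]$, the predicted states at step $j\ge1$ fill $(\theta-2,j\theta)$, up to the first violation. Hence $[-2,0]\subset\mathcal X_{M-1}\setminus\mathcal X_M$. It follows that $3\in\mathcal X_M$, whereas $f(3)\notin\mathcal X_M$.

For (ii) and (iii), we embed a finite controlled Markov chain in $\mathbb R$. Place its states at distinct multiples of $5$. Make $f$, $\ell$ and the set of allowed inputs constant in $x$ on the closed intervals of radius $2$ around these points, and extend $f$ and $\ell$ continuously. Perturbations in $\mathbb B_2$ then have no effect, and each possible successor state requires seven cells.

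(ii) Take the path $0\to1\to\dots\to q$, with no allowed input at $q$. State $0$ lies in $\mathcal X_q$, and a violation occurs at time $q$.

(iii) The initial state has zero cost and offers two inputs. The first leads to an absorbing state of cost $1/2$. The second starts a zero-cost counter of consecutive heads of a fair coin, which enters an absorbing state of cost $1$ upon reaching $q$.

Under the second input, the expected cost at step $j$ is at most $j2^{-q}$. This is less than $1/2$ for $j<N\le2^{q-1}$, so the MPC selects the second input for every discount. The counter reaches $q$ almost surely, and $\bar J(x_0)=1$. ∎
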